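\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,esint}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Pab}{\mathrm{P}_{[a,b]}}
\newcommand{\eps}{\varepsilon}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\title{Optimal control of the Laplace-Beltrami operator on convex and other nonsmooth surfaces -- second order convergence with geodesic edge lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small\noindent{\bf Abstract:}
Hinze and Vierling proved that variational discretization of a control constrained elliptic problem on a closed $C^2$ surface converges with order $h^2$. We obtain this order on closed oriented surfaces whose Gauss curvature is only a finite measure, provided that there are no cusps and that the negative part of the curvature has a bounded logarithmic potential. This covers the boundary of every convex body in $\R^3$, and piecewise smooth surfaces with total angle at most $2\pi$ at each corner. We use linear elements on a regular geodesic triangulation and build the flat triangles from geodesic distances instead of chords. The mesh need not resolve creases or corners, and the desired state need only be square integrable. We also prove that such meshes exist, treat pure diffusion, and show that a corner with total angle above $2\pi$ can lower the order.}

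\section{Introduction}\label{S:Intro}

Let $\Gamma$ be a compact, connected, oriented two-dimensional surface without boundary. Given $z\in L^2(\Gamma)$, $\alpha>0$ and real numbers $a<b$, we study the problem
\begin{equation}\label{E:P}
\begin{split}
&\min_{u\in U_{ad},\;y\in H^1(\Gamma)}\ \frac12\|y-z\|_{L^2(\Gamma)}^2+\frac\alpha2\|u\|_{L^2(\Gamma)}^2\\
&\text{subject to}\quad A(y,\varphi):=\int_\Gamma\nabla_\Gamma y\cdot\nabla_\Gamma\varphi+\mathbf c\,y\varphi\dd\Gamma=\int_\Gamma u\varphi\dd\Gamma\quad\forall\varphi\in H^1(\Gamma),
\end{split}
\end{equation}
where $U_{ad}=\{v\in L^2(\Gamma)\mid a\le v\le b\}$. We take $\mathbf c=1$, except in Section \ref{S:Zero}, where $\mathbf c=0$.

Hinze and Vierling \cite{HV12} combined variational discretization \cite{Hin05} with Dziuk's finite elements on an inscribed polyhedron \cite{Dzi88}. Their main theorem gives $L^2$-errors of order $h^2$ for control and state if $\Gamma$ is of class $C^2$. Evolving surfaces are treated in \cite{Vie14} and state constraints in \cite{AHK16}. For the state equation, Bonito, Demlow and Nochetto \cite{BDN20} give a complete second order analysis on $C^2$ surfaces, and estimates with a larger geometric error when the normal is only H\"older continuous. Guzm\'an, Madureira, Sarkis and Walker \cite{GMSW18} use graded meshes to handle regions of high curvature on $C^3$ surfaces. All these second order results rest on the closest point projection, which breaks down at a crease or a corner.

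We prove second order convergence on surfaces that may have creases and corners, even a dense set of them (Theorem \ref{T:Main}). The surface has to satisfy (H1) and (H2) below, and the mesh has to be a regular geodesic triangulation. The essential change in the method is that each flat triangle takes the geodesic distances of its vertices as side lengths. The admissible tolerance allows chords if $\Gamma$ is of class $C^2$, and the discrete state equation is then that of \cite{HV12}. The closest point projection is replaced by a lift that uses only distances. To our knowledge, no second order estimate was available for general convex surfaces, even for the state equation alone.

Replacing geodesic triangles by flat ones is Aleksandrov's classical construction \cite{AZ67}. Its metric distortion on smooth manifolds is estimated by von Deylen, Glickenstein and Wardetzky \cite{DGW16}, and Laplace operators on intrinsic triangulations of polyhedra are studied by Bobenko and Springborn \cite{BS07}. In our setting the distortion does not tend to zero uniformly. We show that its mean over a triangle is bounded by the curvature mass nearby. A weighted Hardy inequality then shows that gradients of solutions are small where this mass concentrates.

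\vspace{1ex}

We now describe the surfaces. Let $d$ be the intrinsic distance of $\Gamma$, and let $B_\Gamma(x,t)$ be its closed balls. We assume that $\Gamma$ has bounded integral curvature in the sense of Aleksandrov. By theorems of Reshetnyak and Huber, see \cite{Res93,Tro09}, this means the following. There is a holomorphic atlas with local coordinates $\xi$, and $d$ is the infimum of the lengths $\int e^{\lambda}|\mathrm d\xi|$ of rectifiable curves, where $\lambda$ is in each chart a difference of subharmonic functions. The area element is $\mathrm d\Gamma=e^{2\lambda}\mathrm d\xi$, and the Gauss curvature is the finite signed measure $\omega=\omega^+-\omega^-=-\Delta\lambda$. The total angle at a point $x$ is $2\pi-\omega(\{x\})$. Our hypotheses are
\begin{itemize}
\item[(H1)] $\omega(\{x\})<2\pi$ for all $x\in\Gamma$, that is, there are no cusps;
\item[(H2)] $\displaystyle\sup_{x\in\Gamma}\int_\Gamma\ln^+\frac1{d(x,x')}\dd\omega^-(x')<\infty$.
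\end{itemize}
Condition (H2) holds if $\omega^-(B_\Gamma(x,t))\le Ct^\gamma$ for some $\gamma>0$ and all $x,t$. Thus the following surfaces are included.
\begin{itemize}
\item Closed $C^2$ surfaces in $\R^3$. Here $\omega$ has a bounded density.
\item Boundaries of convex bodies in $\R^3$. Here $\omega^-=0$.
\item Surfaces glued from finitely many smooth curvilinear polygons with positive angles, if the total angle at each vertex is at most $2\pi$. Here $\omega^-$ has bounded densities on the faces and on the creases. The creases need not be convex.
\end{itemize}

The space $H^1(\Gamma)$ consists of the functions that are locally $H^1$ in the charts, and $\nabla_\Gamma y\cdot\nabla_\Gamma\varphi\dd\Gamma=\nabla y\cdot\nabla\varphi\dd\xi$. On the embedded surfaces above this is the usual Dirichlet integral. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\Gamma)$, and put
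\[
H_\Delta=\{v\in H^1(\Gamma)\mid\Delta_\Gamma v\in L^2(\Gamma)\},\qquad\|v\|_\Delta=\|v\|+\|\Delta_\Gamma v\|.
\]
The solution operator $S:u\mapsto y$ of the state equation is self-adjoint on $L^2(\Gamma)$ and bounded into $H_\Delta$. By strict convexity, \eqref{E:P} has exactly one solution, which is characterized by
\begin{equation}\label{E:Opt}
u=\Pab\Big(-\frac1\alpha p\Big),\qquad y=Su,\qquad p=S(y-z).
\end{equation}
Here $\Pab$ is the pointwise projection onto $[a,b]$.

\section{Local flat coordinates}\label{S:Flat}

In this section $c,C>0$ depend only on $\Gamma$. We write $|E|$ for the area of a set $E$, and $kB$ for the disc concentric with $B$ and $k$ times as large.

By (H1) we can fix $\beta\in(0,1)$ and finitely many charts onto $\D=\{|\xi|<\frac12\}$ such that $\omega^+(\D)\le2\pi\beta$ in each chart and the discs $\frac18\D$ cover $\Gamma$. In each chart let
\[
\psi^\pm(\xi)=\frac1{2\pi}\int_\D\ln\frac1{|\xi-\zeta|}\dd\omega^\pm(\zeta),\qquad W=e^{-2\psi^+}.
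\]
On $\D$ we have $\psi^\pm\ge0$, and $\lambda-\psi^++\psi^-$ is harmonic. For a disc $B\subset\R^2$ with center $\xi_0$ and radius $R$ set
\[
M_B=\exp\Big(\frac1{2\pi}\int_\D\ln\frac1{R+|\xi_0-\zeta|}\dd\omega^+(\zeta)\Big).
\]
Then $M_{3B}\le M_B\le3M_{3B}$. Further, $M_B\le R^{-\beta}$ if $R\le1$, and $M_B\ge1$ if $B\subset\D$. Fix $q\in(1,1/\beta)$. The first lemma is a classical application of Jensen's inequality, compare \cite{Res93}.

\begin{Lemma}\label{L:Weight}
For every disc $B\subset\R^2$ of radius $R$ and every segment $I\subset B$,
\begin{equation}\label{E:Weight}
e^{\psi^+}\ge M_B\ \text{ on }B,\qquad\fint_Be^{2q\psi^+}\le CM_B^{2q},\qquad\int_Ie^{\psi^+}\le CRM_B.
\end{equation}
In particular, $W$ is a Muckenhoupt $A_2$ weight on $\R^2$. On $\frac12\D$ the function $\psi^-$ is bounded, and $cW\le e^{-2\lambda}\le CW$.
\end{Lemma}

\begin{proof}
For $\xi\in B$ we have $|\xi-\zeta|\le R+|\xi_0-\zeta|\le2R+|\xi-\zeta|$. By Jensen's inequality there is a probability measure $\nu$ with
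\[
M_B\le e^{\psi^+(\xi)}\le M_B\int\Big(1+\frac{2R}{|\xi-\zeta|}\Big)^\beta\dd\nu(\zeta).
\]
Since $\beta<1$ and $2q\beta<2$, this gives \eqref{E:Weight}. On $\frac34\D$ we have $e^\lambda\le Ce^{\psi^+}$, hence $d(\xi,\zeta)\le C|\xi-\zeta|^{1-\beta}$. Now (H2) bounds $\psi^-$ on $\frac12\D$.
\end{proof}

A map from $\Gamma$ to the plane that is $L$-Lipschitz for $d$ has partial derivatives bounded by $Le^\lambda\in L^{2q}_{loc}$. It therefore belongs to $H^1(\Gamma)$, and by the area formula it enlarges areas at most by a factor $CL^2$.

The next lemma takes the place of $H^2$-regularity. Its main point is that $|\omega|(B)$ appears to the first power.

\begin{Lemma}\label{L:Reg}
Every $v\in H_\Delta$ is continuous, with $\|v\|_{L^\infty(\Gamma)}\le C\|v\|_\Delta$. There is a measure $\mu_v\ge0$ with $\mu_v(\Gamma)\le C\|v\|_\Delta^2$ and the following property. For each disc $B$ of radius $R$ with $3B\subset\frac14\D$ there is an affine function $L_0$ of $\xi$ such that, with $M=M_B$,
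\begin{align}
\|v-L_0\|_{L^\infty(B)}^2+\int_B|\nabla(v-L_0)|^2\dd\xi&\le CR^2M^2\mu_v(3B),\label{E:Reg1}\\
|\nabla L_0|^2\Big(|\omega|(B)+R^2M^2+\Big(R\fint_B|\nabla\lambda|\Big)^2\Big)&\le CM^2\mu_v(3B).\label{E:Reg2}
\end{align}
\end{Lemma}

\begin{proof}
We use two facts on $A_2$ weights. The Riesz transforms are bounded on $L^2(W\mathrm d\xi)$ \cite{CF74}. Moreover, $\int_BW|G-\bar G|^2\le CR^2\int_BW|\nabla G|^2$ on every disc, where $\bar G$ is the $W$-weighted mean \cite{FKS82}.

\emph{Step 1: second derivatives.} Let $\eta\in C_c^\infty(\frac12\D)$ equal $1$ on $\frac14\D$, and put $F=\nabla(\eta v)$. Since $\Delta v=e^{2\lambda}\Delta_\Gamma v$ and $W\le1$ on $\D$, the first fact gives
\begin{equation}\label{E:CZ}
\int W|\nabla F|^2\le C\int W|\Delta(\eta v)|^2\le C\|v\|_\Delta^2.
\end{equation}
Let $q_0=2q/(q+1)>1$. By H\"older's inequality and \eqref{E:Weight},
\begin{equation}\label{E:Holder}
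\Big(\fint_B|G|^{q_0}\Big)^{1/q_0}\le CM_B\Big(\fint_BW|G|^2\Big)^{1/2}
\end{equation}
on every disc. So $\eta v\in W^{2,q_0}$, and this space embeds into $C^0\cap H^1$. This proves the first assertion.

\emph{Step 2: a Hardy inequality.} Let $\psi=\psi^++\psi^-$. The functions $W$ and $\widetilde W=e^{-2\psi}$ are subharmonic, and they are comparable on $\frac12\D$. Define the nonnegative measure $\sigma=\Delta W+\Delta\widetilde W$.

Let $\psi_\delta$ be a radial mollification of $\psi^+$ or of $\psi$, and let $W_\delta=e^{-2\psi_\delta}$. As $\psi_\delta$ is superharmonic, $\Delta W_\delta\ge4W_\delta|\nabla\psi_\delta|^2$. For $G\in C_c^\infty(\D)$ it follows that
\[
\int G^2\Delta W_\delta=4\int GW_\delta\nabla G\cdot\nabla\psi_\delta\le2\Big(\int G^2\Delta W_\delta\Big)^{1/2}\Big(\int W_\delta|\nabla G|^2\Big)^{1/2}.
\]
We let $\delta\to0$, use dominated convergence and Fatou's lemma, and obtain
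\begin{equation}\label{E:Hardy}
\int G^2\dd\sigma\le8\int W|\nabla G|^2,\qquad\sigma\ge4\big(W|\nabla\psi^+|^2+\widetilde W|\nabla\psi|^2\big)\dd\xi.
\end{equation}
Since $W\in A_2$, the mollifications of $F$ converge in the weighted $H^1$-norm, and by \eqref{E:Hardy} also in $L^2(\sigma)$. We use this limit when integrating $F$ against $\sigma$. Let $\mu_v$ be the sum over the charts of the measures
\[
\big(W|\nabla F|^2+|F|^2\big)\dd\xi+|F|^2\dd\sigma.
\]
By \eqref{E:CZ} and \eqref{E:Hardy}, its mass is at most $C\|v\|_\Delta^2$.

\emph{Step 3: $\sigma$ controls the curvature.} We claim that
\begin{equation}\label{E:Sigma}
\Big(R\fint_B|\nabla\lambda|\Big)^2\le CR^2+CM^2\sigma(B),\qquad|\omega|(B)\le CM^2\sigma(2B).
\end{equation}
The first bound follows from $|\nabla\lambda|\le C+2|\nabla\psi^+|+|\nabla\psi|$, \eqref{E:Holder} and \eqref{E:Hardy}.

For the second, write $\psi=g+k$ on $2B$, where $g$ is the Green potential of $|\omega|$ and $k$ is the greatest harmonic minorant of $\psi$. Let $V$ be the least harmonic majorant of $\widetilde W$ on $2B$. Then $-\frac12\ln V$ is a subharmonic minorant of $\psi$, so it is at most $k$. Hence
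\[
V-\widetilde W\ge(e^{2g}-1)\widetilde W\ge2g\widetilde W.
\]
The left-hand side is the Green potential of $\Delta\widetilde W$, so its integral over $B$ is at most $CR^2\sigma(2B)$. On the right, $g\ge c|\omega|(B)$ on $B$, and $\int_B\widetilde W\ge cR^2M^{-2}$ by \eqref{E:Holder} with $G=1$. This proves \eqref{E:Sigma}.

\emph{Step 4: the affine function.} Let $\bar F$ be the $W$-weighted mean of $F$ on $3B$. Choose $L_0$ with $\nabla L_0=\bar F$ and $\int_B(v-L_0)\dd\xi=0$. The scaled embedding of $W^{2,q_0}(B)$, \eqref{E:Holder} and the weighted Poincar\'e inequality give \eqref{E:Reg1}.

Next apply \eqref{E:Hardy} to $F-\bar F$ times a cutoff function between $2B$ and $3B$. With the Poincar\'e inequality we get $\int_{2B}|F-\bar F|^2\dd\sigma\le C\int_{3B}W|\nabla F|^2$. Also $R^2|\bar F|^2\le C\int_{3B}|F|^2$, because $\sup_{3B}W\le C\fint_{3B}W$. Therefore
\[
|\bar F|^2\big(\sigma(2B)+R^2\big)\le C\mu_v(3B).
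\]
Together with \eqref{E:Sigma} and $M\ge1$, this gives \eqref{E:Reg2}.
\end{proof}

We now remove the harmonic part of $\lambda$ by a change of coordinates. Part (iii) of the next lemma is related to Reshetnyak's theorem that shortest paths have bounded rotation \cite{Res93}. We prove directly the bound we need.

\begin{Lemma}\label{L:Flat}
There are $t_0>0$ and $\Lambda\ge1$ with the following property. Let $o\in\Gamma$ and $0<t\le t_0$. Then there are a number $\eps$ and an open set $U$ with
\[
t^2\le\eps\le t^2+|\omega|(B_\Gamma(o,\Lambda t)),\qquad B_\Gamma(o,t)\subset U\subset B_\Gamma(o,\Lambda t),
\]
and a conformal bijection $X$ from $U$ onto a disc $D$ with center $X(o)=0$ and radius in $[t,Ct]$, such that the following holds.
\begin{itemize}
\item[(i)] $X$ is $C$-Lipschitz, and $\big||X(x)-X(x')|-d(x,x')\big|\le C\eps t$ for $x,x'\in U$.
\item[(ii)] In the coordinates $X$ the area element has a density $e^{2\phi}$ with $\int_D|e^{2\phi}-1|\le C\eps t^2$.
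\item[(iii)] If $\gamma:[0,1]\to B_\Gamma(o,t)$ is a shortest path of constant speed, then
\[
|X(\gamma(s))-(1-s)X(\gamma(0))-sX(\gamma(1))|\le C\eps t,\qquad0\le s\le1.
\]
\item[(iv)] For each $v\in H_\Delta$ there is an affine function $L$ with
\[
\|v-L\circ X\|_{L^\infty(U)}^2+\|\nabla_\Gamma(v-L\circ X)\|_{L^2(U)}^2+\eps t^2|\nabla L|^2\le Ct^2\mu_v(B_\Gamma(o,\Lambda t)).
\]
\end{itemize}
In particular, $\eps\le C$ and $ct^2\le|B_\Gamma(o,t)|\le Ct^2$.
\end{Lemma}

\begin{proof}
\emph{Construction.} Let $o$ have the coordinate $\xi_0\in\frac18\D$. Let $B$ be the disc about $\xi_0$ with a small radius $R$, to be chosen, and let $M=M_B$. On $B$ put
\[
\phi(\xi)=\frac1{2\pi}\int_B\ln\frac{2R}{|\xi-\zeta|}\dd\omega(\zeta),\qquad\lambda-\phi=\operatorname{Re}H,\qquad X(\xi)=\int_{\xi_0}^\xi e^{H},
\]
with $H$ holomorphic. The line element is then $e^\phi|\mathrm dX|$. Since $\phi\ge-\psi^-$, we have $e^\phi\ge c_1$ for some $c_1\in(0,1]$. Moreover $\fint_B(|\phi|+R|\nabla\phi|)\le C|\omega|(B)$, and $\fint_B|\lambda-\ln M|\le C$ by Lemma \ref{L:Weight}. Interior estimates for harmonic functions give, on $\frac12B$,
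\begin{equation}\label{E:H}
|\operatorname{Re}H-\ln M|+R|H'|\le C,\qquad R|H'|\le CR\fint_B|\nabla\lambda|+C|\omega|(B).
\end{equation}
So $|e^{H-H(\xi_0)}-1|\le\frac12$ on a disc $B'=cB$. There $X/M$ is uniformly bi-Lipschitz with respect to $\xi$, and $X(B')$ contains the disc of radius $c_2RM$ about $0$.

Let $D$ have radius $r=3t/c_1$. The quantity $RM$ depends continuously on $R$ and lies between $R$ and $R^{1-\beta}$. For small $t$ we can thus choose $R$ with $c_2RM=4r$ and $3B\subset\frac14\D$. Set
\[
U=(X|_{B'})^{-1}(D),\qquad\eps=|\omega|(B)+t^2.
\]
A curve from $o$ that leaves $U$ has length at least $3t$. Likewise, $e^\phi\ge c_1$ on $4D$ shows that $X$ is $c_1^{-1}$-Lipschitz on $U$. By \eqref{E:Weight}, the set $3B$ lies in $B_\Gamma(o,\Lambda t)$ for a suitable $\Lambda$, and its area in $\Gamma$ is at most $Ct^2$. This gives the bounds for $|B_\Gamma(o,t)|$. It also gives (i)--(iii) if $\eps>1$.

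\emph{Proof of (i) and (ii) for $\eps\le1$.} Regard $\phi$ and $\omega$ as defined on $4D$. Then
\[
\phi(Y)=\frac1{2\pi}\int_{4D}\ln\frac{8r}{|Y-\zeta|}\dd\omega(\zeta)+k(Y),
\]
where $k$ is harmonic and $\fint_{4D}|k|\le C\eps$. Hence $|k|+t|\nabla k|\le C\eps$ on $3D$. For any choice of orthonormal axes we obtain on $3D$
\[
|\phi(Y)|\le\eps G(Y_1),\qquad G(Y_1):=C+\frac1{2\pi\eps}\int_{4D}\ln\frac{8r}{|Y_1-\zeta_1|}\dd|\omega|(\zeta).
\]
Jensen's inequality yields $\int_{-3r}^{3r}e^{2G}\le Ct$. Since $|e^{2\phi}-1|\le\eps e^{2G}$, (ii) follows.

Let $I$ be the segment from $X(x)$ to $X(x')$ and $\ell$ its length. Take the first axis parallel to $I$. From $e^\phi\le1+\phi+\eps^2e^G$ we get
\begin{equation}\label{E:Upper}
d(x,x')\le\ell+\int_I\phi+C\eps^2t\le\ell+C\eps t.
\end{equation}
Conversely, $e^\phi\ge e^{-\eps G(Y_1)}$. Projection onto the chord shows that a curve in the closure of $3D$ whose end points are $\ell'$ apart has length at least $\ell'-C\eps t$ in $\Gamma$. A curve from $x$ that leaves $3D$ contains such an arc with $\ell'\ge2r\ge\ell$. This proves (i).

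\emph{Proof of (iii) for $\eps\le1$.} Let $x,x'$ be the end points of $\gamma$, and keep the notation above. Choose a rectifiable curve from $x$ through $\gamma(s)$ to $x'$ along which $\int e^\lambda|\mathrm d\xi|\le d(x,x')+\eps^2t$. It stays in $U$. Let $\ell^*$ be the Euclidean length of its image under $X$, and let $\delta$ be the largest distance of this image from the line through $I$.

For $Y\in I$ let $Y^*$ be the first point of the image with the same abscissa as $Y$. We write $e^\phi=c_1+(e^\phi-c_1)$, project the nonnegative second part onto $I$, and use $e^\phi\ge1+\phi$. This gives
\begin{equation}\label{E:Lower}
d(x,x')+\eps^2t\ge c_1(\ell^*-\ell)+\ell+\int_I\phi(Y^*)\dd Y_1.
\end{equation}
We have $\int_\R\big|\partial_2\ln|Y-\zeta|\big|\dd Y_1\le\pi$. Integrating $|\partial_2\phi|$ over the part of $D$ within distance $\delta$ of the line, we find
\[
\int_I|\phi(Y^*)-\phi(Y)|\dd Y_1\le C\eps\delta.
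\]
Finally, $\ell^*\ge(\ell^2+4\delta^2)^{1/2}\ge\ell+c\delta^2/t$. Comparing \eqref{E:Upper} and \eqref{E:Lower} yields
\[
\delta^2/t\le C\eps\delta+C\eps^2t,
\]
so $\delta\le C\eps t$. By (i), the distances of $X(\gamma(s))$ from the end points of $I$ are $s\ell$ and $(1-s)\ell$ up to $C\eps t$. This proves (iii).

\emph{Proof of (iv).} Take $L_0$ from Lemma \ref{L:Reg}, and put $L(Y)=L_0(\xi_0+e^{-H(\xi_0)}Y)$. Then $t|\nabla L|\le CR|\nabla L_0|$. The function $L\circ X-L_0$ vanishes at $\xi_0$, and on $B'$ its gradient is at most $CR|\nabla L_0|\sup_{B'}|H'|$. Since $RM$ is a fixed multiple of $t$, the claim follows from \eqref{E:Reg1}, \eqref{E:Reg2} and \eqref{E:H}.
\end{proof}

\section{Discretization}\label{S:Disc}

A \emph{geodesic triangulation} is a finite simplicial triangulation of $\Gamma$ whose edges are shortest paths. Let $h_T$ be the diameter of a triangle $T$, let $h=\max h_T$, and let $d_e$ be the length of an edge $e$.

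We assign a number $\ell_e$ to each edge, the basic choice being $\ell_e=d_e$. Each $T$ is replaced by the plane triangle $\bar T$ with side lengths $\ell_e$. Gluing these triangles gives a polyhedral surface $\Gamma^h$, which need not be embedded in $\R^3$. Let $\iota_T:\partial T\to\partial\bar T$ map each edge onto its counterpart, proportionally to arc length. We call a family of such meshes \emph{regular} if, for some constant $C_0$,
\begin{itemize}
\item[(M1)] $|\ell_e-d_e|\le C_0d_e^3$ for all edges;
\item[(M2)] $h_T^2\le C_0|\bar T|$ for all triangles;
\item[(M3)] each $\iota_T$ is $C_0$-Lipschitz with respect to $d$.
\end{itemize}
On a $C^2$ surface in $\R^3$, shortest paths have bounded curvature, so chords satisfy (M1). Conditions (M2) and (M3) express the minimum angle condition. On a convex surface, (M3) follows from (M1) and (M2) for small $h$, with a larger constant, by triangle comparison.

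We do not assume quasi-uniformity, and singular points of $\Gamma$ may lie anywhere in the mesh. Regular families exist by Theorem \ref{T:Mesh}. In this section, constants may also depend on $C_0$, and $h$ is sufficiently small.

To define the lift, let $x$ be an interior point of $T$. Let $x_i$ and $\bar x_i$ be the vertices of $T$ and $\bar T$. The equations
\begin{equation}\label{E:Tri}
|Y-\bar x_i|^2-|Y-\bar x_1|^2=d(x,x_i)^2-d(x,x_1)^2,\qquad i=2,3,
\end{equation}
form a regular linear system for $Y\in\R^2$. Let $\pi_h(x)$ be the point of $\bar T$ nearest to $Y$. For $v\in C^0(\Gamma^h)$ we set $v^l=v\circ\pi_h$, which is defined almost everywhere on $\Gamma$.

Let $V_h$ be the space of continuous piecewise affine functions on $\Gamma^h$, and let $I_h:C^0(\Gamma)\to V_h$ be nodal interpolation. We write $\|\cdot\|_h$, $\langle\cdot,\cdot\rangle_h$ and $A_h$ for the counterparts of $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ and $A$ on $\Gamma^h$. Define $S_h:L^2(\Gamma^h)\to V_h$ and $Q_h:L^2(\Gamma)\to V_h$ by
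\[
A_h(S_hv,\varphi)=\langle v,\varphi\rangle_h,\qquad\langle Q_hf,\varphi\rangle_h=\langle f,\varphi^l\rangle\qquad\forall\varphi\in V_h.
\]

The lift $\pi_h$ may jump across edges, so the analysis uses a second, continuous lift. For each $T$, apply Lemma \ref{L:Flat} with $o=x_1$ and $t=h_T$. Denote the resulting objects by $\eps_T$ and $X_T$, and put $B_T=B_\Gamma(x_1,\Lambda h_T)$.

\begin{Lemma}\label{L:Lift}
Each $\bar T$ can be placed in the plane so that the following holds. There are a $C$-Lipschitz surjection $\tau:T\to\bar T$ extending $\iota_T$ and an open, possibly empty set $T'\subset T$ with $\tau=X_T$ on $T'$, such that
\[
|T\setminus T'|+|\bar T\setminus\tau(T')|\le C\eps_Th_T^2,\qquad|\tau-X_T|+|\tau-\pi_h|\le C\eps_Th_T.
\]
Moreover $ch_T^2\le|T|\le Ch_T^2$, and every finite measure $\mu\ge0$ on $\Gamma$ satisfies
\begin{equation}\label{E:Overlap}
\sum_Th_T^2\,\mu(B_T)\le Ch^2\mu(\Gamma).
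\end{equation}
\end{Lemma}

\begin{proof}
Write $X=X_T$. By Lemma \ref{L:Flat}(i) and (M1), the mutual distances of the points $X(x_i)$ equal the side lengths of $\bar T$ up to $C\eps_Th_T$. By (M2) we can place $\bar T$ so that $|X(x_i)-\bar x_i|\le C\eps_Th_T$. (If $\eps_T$ is not small, this only requires $\bar x_1=X(x_1)$.) Lemma \ref{L:Flat}(iii) then gives
\[
|X-\iota_T|\le\delta:=C\eps_Th_T\quad\text{on }\partial T.
\]

Let $\bar T'$ consist of the points of $\bar T$ at distance more than $2\delta$ from $\partial\bar T$. The Jordan curves $X|_{\partial T}$ and $\iota_T$ have the same winding number about each point at distance more than $\delta$ from $\partial\bar T$. Hence $\bar T'\subset X(T)$, and $X(T)\setminus\bar T'$ lies within $2\delta$ of $\partial\bar T$. With $T'=X^{-1}(\bar T')$, the area bound follows from Lemma \ref{L:Flat}(ii).

Set $\tau=X$ on $T'$ and $\tau=\iota_T$ on $\partial T$. For $x\in T'$ and $x'\in\partial T$ we have $|X(x)-\iota_T(x')|\le2|X(x)-X(x')|$. With (M3), $\tau$ is therefore $C$-Lipschitz on $T'\cup\partial T$. Extend its components to Lipschitz functions on $T$, and compose with the nearest point projection onto $\bar T$. The resulting map is onto, since it maps boundary to boundary homeomorphically.

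By Lemma \ref{L:Flat}(i), each point of $T\setminus T'$ is within $C\eps_Th_T$ of $\partial T$. This gives the bound for $\tau-X$. Further, $X(x)$ solves \eqref{E:Tri} up to a residual $C\eps_Th_T^2$, and the inverse of the system matrix has norm at most $C/h_T$. This gives the bound for $\tau-\pi_h$.

As $\tau$ is Lipschitz and onto, $|T|\ge c|\bar T|\ge ch_T^2$. The upper bound for $|T|$ is contained in Lemma \ref{L:Flat}. Finally, all triangles with $x\in B_T$ lie in $B_\Gamma(x,(\Lambda+1)h)$. The sum of their $h_T^2$ is thus at most $Ch^2$. Integration with respect to $\mu$ gives \eqref{E:Overlap}.
\end{proof}

The maps $\tau$ fit together to a Lipschitz map $\Gamma\to\Gamma^h$. We write $\hat v=v\circ\tau$ and introduce the weighted norm
\[
|\varphi|_*^2=\sum_T\eps_T\|\varphi\|_{H^1(\bar T)}^2,\qquad\varphi\in V_h.
\]
Clearly $|\varphi|_*\le C\|\varphi\|_{H^1(\Gamma^h)}$. By \eqref{E:Overlap} with $\mu=|\omega|$,
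\begin{equation}\label{E:One}
\sum_T\eps_Th_T^2\le Ch^2.
\end{equation}

\begin{Lemma}\label{L:Cons}
For $\varphi,\chi\in V_h$ and $v\in C^0(\Gamma^h)$ we have
\begin{gather}
c\|\varphi\|_h\le\|\hat\varphi\|\le C\|\varphi\|_h,\qquad\|\varphi^l\|\le C\|\varphi\|_h,\qquad\|\nabla_\Gamma\hat\varphi\|\le C\|\nabla\varphi\|_h,\label{E:C0}\\
|A_h(\varphi,\chi)-A(\hat\varphi,\hat\chi)|\le C|\varphi|_*|\chi|_*,\label{E:C1}\\
|\langle v,\varphi\rangle_h-\langle\hat v,\hat\varphi\rangle|\le Ch\|v\|_{L^\infty(\Gamma^h)}|\varphi|_*,\qquad\|\varphi^l-\hat\varphi\|\le Ch|\varphi|_*.\label{E:C2}
\end{gather}
For $v\in H_\Delta$ and $v_I=I_hv$ we have
\begin{equation}\label{E:Int}
\|v-\hat v_I\|+\|v-v_I^l\|+h\|v-\hat v_I\|_{H^1(\Gamma)}+h|v_I|_*\le Ch^2\|v\|_\Delta.
\end{equation}
\end{Lemma}

\begin{proof}
We use the inverse estimate $h_T\|\varphi\|_{L^\infty(\bar T)}\le C\|\varphi\|_{L^2(\bar T)}$ throughout. The upper bounds in \eqref{E:C0} follow from $|T|\le Ch_T^2$. The lower bound holds because $|\tau^{-1}(E)|\ge c|E|$ for Borel sets $E\subset\bar T$.

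The map $\tau$ is conformal on $T'$, so the Dirichlet integrals over $T'$ and $\tau(T')$ agree. With Lemma \ref{L:Lift} and Lemma \ref{L:Flat}(ii) we obtain
\begin{align*}
\Big|\int_T\nabla_\Gamma\hat\varphi\cdot\nabla_\Gamma\hat\chi-\int_{\bar T}\nabla\varphi\cdot\nabla\chi\Big|&\le C\eps_Th_T^2|\nabla\varphi||\nabla\chi|,\\
\Big|\int_T\hat v-\int_{\bar T}v\Big|&\le C\eps_Th_T^2\|v\|_{L^\infty(\bar T)}.
\end{align*}
Also $|\varphi^l-\hat\varphi|\le C\eps_Th_T|\nabla\varphi|$ on $T$. Summation, the Cauchy-Schwarz inequality and \eqref{E:One} give \eqref{E:C1} and \eqref{E:C2}.

For \eqref{E:Int} put $e_T^2=h_T^2\mu_v(B_T)$, so that $\sum_Te_T^2\le Ch^2\|v\|_\Delta^2$ by \eqref{E:Overlap}. Take $L$ from Lemma \ref{L:Flat}(iv). By Lemma \ref{L:Lift},
\[
\|L\circ X_T-\hat L\|_{L^\infty(T)}+\|\nabla_\Gamma(L\circ X_T-\hat L)\|_{L^2(T)}\le C\eps_T^{1/2}h_T|\nabla L|\le Ce_T.
\]
So the same two norms of $v-\hat L$ are at most $Ce_T$. In particular $|v_I-L|\le Ce_T$ at the vertices of $\bar T$, and hence $h_T|\nabla(v_I-L)|\le Ce_T$. It follows that
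\[
\|v-\hat v_I\|_{L^\infty(T)}+\|\nabla_\Gamma(v-\hat v_I)\|_{L^2(T)}+\eps_T^{1/2}\|\nabla v_I\|_{L^2(\bar T)}\le Ce_T.
\]
We square and sum, using $|T|\le Ch^2$ for the $L^2$-norm. The zero order part of $|v_I|_*$ is bounded by \eqref{E:One} and $\|v\|_{L^\infty(\Gamma)}\le C\|v\|_\Delta$. The bound for $v-v_I^l$ then follows from \eqref{E:C2}.
\end{proof}

\begin{Lemma}\label{L:State}
For $f\in L^2(\Gamma)$ and $f_h\in C^0(\Gamma^h)$ we have
\begin{align}
\|S_hQ_hf-I_hSf\|_h+\|(S_hQ_hf)^l-Sf\|&\le Ch^2\|f\|,\label{E:S1}\\
\|S_hf_h-I_hSf\|_h&\le C\|\hat f_h-f\|+Ch^2\big(\|f\|+\|f_h\|_{L^\infty(\Gamma^h)}\big).\label{E:S2}
\end{align}
\end{Lemma}

\begin{proof}
We argue by duality. Let $\chi\in V_h$ with $\|\chi\|_h=1$, and let $w_h=S_h\chi$. By \eqref{E:C0} there is $g\in L^2(\Gamma)$ with $\|g\|\le C$ and $\langle g,\hat\varphi\rangle=\langle\chi,\varphi\rangle_h$ for all $\varphi\in V_h$. Put $w=Sg$ and $w_I=I_hw$. Then $A_h(w_h,\varphi)=A(w,\hat\varphi)$, and Lemma \ref{L:Cons} gives
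\[
A_h(w_h-w_I,\varphi)=A(w-\hat w_I,\hat\varphi)+A(\hat w_I,\hat\varphi)-A_h(w_I,\varphi)\le Ch\|\varphi\|_{H^1(\Gamma^h)}.
\]
Therefore
\begin{equation}\label{E:Energy}
\|w_h-w_I\|_{H^1(\Gamma^h)}\le Ch,\qquad\|w-\hat w_h\|_{H^1(\Gamma)}+|w_h|_*\le Ch.
\end{equation}
For $v=Sf$ and $v_I=I_hv$ we have
\begin{align*}
\langle v_I,\chi\rangle_h-\langle f,\hat w_h\rangle&=A_h(v_I,w_h)-A(v,\hat w_h)\\
&=\big[A_h(v_I,w_h)-A(\hat v_I,\hat w_h)\big]+A(\hat v_I-v,\hat w_h-w)+\langle\hat v_I-v,g\rangle.
\end{align*}
By \eqref{E:C1}, \eqref{E:Int} and \eqref{E:Energy}, this yields
\begin{equation}\label{E:Dual}
|\langle I_hSf,\chi\rangle_h-\langle f,\hat w_h\rangle|\le Ch^2\|f\|.
\end{equation}
On the other hand, $\langle S_hQ_hf,\chi\rangle_h=\langle f,w_h^l\rangle$ and $\langle S_hf_h,\chi\rangle_h=\langle f_h,w_h\rangle_h$. By \eqref{E:C2} and \eqref{E:Energy}, these numbers differ from $\langle f,\hat w_h\rangle$ by at most the right-hand sides of \eqref{E:S1} and \eqref{E:S2}, respectively. Taking the supremum over $\chi$ gives both bounds on $\Gamma^h$. The bound on $\Gamma$ follows from \eqref{E:C0} and \eqref{E:Int}.
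\end{proof}

Let $z_h=Q_hz$ and $U_{ad}^h=\{v\in L^2(\Gamma^h)\mid a\le v\le b\}$. The variational discretization of \eqref{E:P} is
\begin{equation}\label{E:Ph}
\min_{v\in U_{ad}^h}\ \frac12\|S_hv-z_h\|_h^2+\frac\alpha2\|v\|_h^2.
\end{equation}
Its unique solution satisfies
\[
u_h=\Pab\Big(-\frac1\alpha p_h\Big),\qquad y_h=S_hu_h,\qquad p_h=S_h(y_h-z_h).
\]

\begin{Theorem}[Order of convergence]\label{T:Main}
Let $\Gamma$ be a closed, connected, oriented surface of bounded integral curvature that satisfies \textup{(H1)} and \textup{(H2)}. Consider a family of geodesic triangulations with \textup{(M1)--(M3)}, and let $z\in L^2(\Gamma)$. For sufficiently small $h$, the solutions of \eqref{E:P} and \eqref{E:Ph} satisfy
\[
\|u_h^l-u\|_{L^2(\Gamma)}+\|y_h^l-y\|_{L^2(\Gamma)}+\|p_h^l-p\|_{L^2(\Gamma)}\le Ch^2\big(\|z\|+|a|+|b|\big),
\]
where $C$ depends only on $\Gamma$, $C_0$ and $\alpha$. If $z\in H_\Delta$, the same holds for the choice $z_h=I_hz$, with $\|z\|_\Delta$ in place of $\|z\|$.
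\end{Theorem}

\begin{proof}
We follow the variational argument of \cite{HV12}, with nodal interpolants as comparison functions. Let $N$ be the bracket on the right-hand side, so that $\|u\|+\|y\|_\Delta+\|p\|_\Delta\le CN$. Put $y_I=I_hy$, $p_I=I_hp$ and
\[
\tilde u=\Pab\Big(-\frac1\alpha p_I\Big),\qquad r_1=S_h\tilde u-y_I,\qquad r_2=S_h(y_I-z_h)-p_I.
\]
By \eqref{E:Opt} and \eqref{E:Int}, $\|\tilde u\circ\tau-u\|\le\alpha^{-1}\|\hat p_I-p\|\le CNh^2$. So \eqref{E:S2} gives $\|r_1\|_h\le CNh^2$. Next,
\[
r_2=(S_hy_I-I_hSy)-(S_hz_h-I_hSz).
\]
The first term is bounded by \eqref{E:S2} and \eqref{E:Int}. The second is bounded by \eqref{E:S1}, or like the first if $z_h=I_hz$. Thus $\|r_2\|_h\le CNh^2$.

Both $u_h$ and $\tilde u$ are orthogonal projections onto $U_{ad}^h$. Testing the variational inequality of each with the other, we get
\[
\alpha\|\tilde u-u_h\|_h^2\le\langle p_h-p_I,\tilde u-u_h\rangle_h.
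\]
Insert $p_h-p_I=S_h(y_h-y_I)+r_2$ and $S_h(\tilde u-u_h)=r_1-(y_h-y_I)$. Young's inequality then gives
\begin{equation}\label{E:Basic}
\alpha\|\tilde u-u_h\|_h^2+\|y_h-y_I\|_h^2\le\|r_1\|_h^2+\frac1\alpha\|r_2\|_h^2\le CN^2h^4.
\end{equation}
Hence also $\|p_h-p_I\|_h\le CNh^2$. The bounds for $y_h^l-y$ and $p_h^l-p$ follow from \eqref{E:C0} and \eqref{E:Int}. Finally, $|u_h^l-u|\le\alpha^{-1}|p_h^l-p|$ almost everywhere.
\end{proof}

\section{Implementation}\label{S:Impl}

The mass and stiffness matrices on $\Gamma^h$, and the integrals over active and inactive sets, depend on the geometry only through the numbers $\ell_e$. So the semismooth Newton iteration of \cite{HV12} can be applied to \eqref{E:Ph} as it stands. One needs the geodesic distances of neighboring vertices to the accuracy (M1). For $z_h=I_hz$, no other geometric information enters \eqref{E:Ph}. We do not discuss the cost of computing distances.

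It remains to show that regular meshes exist. We use two known results.
\begin{itemize}
\item For every $\eta>0$, a closed surface of bounded integral curvature without cusps is $(1+\eta)$-bi-Lipschitz homeomorphic to a polyhedral surface \cite{Bur05}.
\item Let $V$ be a finite nonempty subset of a closed polyhedral surface that contains all cone points. Then there is a Delaunay triangulation with vertex set $V$, possibly with loops and multiple edges. Each of its flat triangles is inscribed in an isometrically immersed disc whose interior avoids $V$ \cite{BS07}.
\end{itemize}

\begin{Theorem}\label{T:Mesh}
Let $\Gamma$ be as in Theorem \ref{T:Main}. There are $c,C,C_0>0$ such that for every small $t>0$ there is a geodesic triangulation with $ct\le h_T\le Ct$ for all $T$, which satisfies \textup{(M1)--(M3)} with $\ell_e=d_e$.
\end{Theorem}

\begin{proof}
We first fix a small $\eta\in(0,1)$ and then take $t$ small in dependence on $\eta$. In Steps 1--3, the constants $c,C$ depend on neither. Identify $\Gamma$ with a polyhedral surface $P$ through a $(1+\eta)$-bi-Lipschitz map. By the area bounds in Lemma \ref{L:Flat}, all total angles of $P$ lie in $[c,C]$. Let $Z$ be the finite set of all cone points of $P$ and all $x$ with $|\omega|(\{x\})\ge\eta$.

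\emph{Step 1: a mesh of $P$.} Take a maximal $t$-separated set $V\supset Z$ in $P$, and its Delaunay triangulation. All circumradii are at most $t$. An edge with distinct end points has length at least $t$. A loop winds around a single cone point, which has distance at least $t$ from the base point, so it has length at least $ct$. Hence all angles are at least $c$.

Split each triangle into three at its incenter, and do this once more. The angles at a cone point of total angle $\Theta$ are now at most $\frac14\min(\Theta,\pi)$. Then perform a fixed number of congruent refinements. If this number is large enough, each edge within $10t$ of a cone point either ends there or subtends an angle of at most $\frac14\min(\Theta,\pi)$ at it.

Unfolding the cone shows that each edge is the unique shortest path in $P$ between its end points. In particular the mesh is simplicial. Its angles are at least $c$, and its edge lengths lie in $[ct,2t]$.

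\emph{Step 2: shortest paths of $\Gamma$.} Replace each edge $e$ by a shortest path $\gamma_e$ of $\Gamma$ with the same end points. Parametrize both on $[0,1]$ with constant speed. Then $\gamma_e$ is Lipschitz in $P$, with constant $(1+\eta)^2$ times the length of $e$.

After scaling by $1/t$, the configurations of an edge in a cone or a plane from Step 1 lie in a compact family. In each member of this family the edge is the unique shortest path. By the Arzel\`a-Ascoli theorem, $\gamma_e$ is therefore uniformly within $\rho(\eta)t$ of $e$, where $\rho(\eta)\to0$ as $\eta\to0$. In particular, disjoint edges give disjoint paths.

\emph{Step 3: separation at a vertex.} Let $\gamma_1,\gamma_2$ be two of these paths starting at a vertex $x$, now with unit speed, and let $f(s)=d(\gamma_1(s),\gamma_2(s))$. Choose $\ell=ct$ so that $B_\Gamma(x,2\ell)$ contains no other vertex. For small $t$ we have $|\omega|(B_\Gamma(x,2\ell)\setminus\{x\})\le2\eta$. By Step 2,
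\begin{equation}\label{E:Far}
d(\gamma_1(s),\gamma_2(s'))\ge c(s+s')\qquad\text{if }\max(s,s')\ge\ell/2.
\end{equation}

We claim that $f(s)\ge\eta s$ for $s\le\ell/2$. Suppose that $f(s_1)<\eta s_1$ for such an $s_1$. Put $t_j=s_j/(2\Lambda)$ and $s_{j+1}=s_j+t_j/8$, as long as $s_j\le\ell$. Let $X_j,\eps_j$ be given by Lemma \ref{L:Flat} for the point $\gamma_1(s_j)$ and the radius $t_j$. The balls $B_\Gamma(\gamma_1(s_j),s_j/2)$ avoid $x$ and have bounded overlap. So $\sum_j\eps_j\le C\eta$ for small $t$.

If $f(s_j)\le t_j/2$, Lemma \ref{L:Flat} applies to both paths on the interval $|s-s_j|\le t_j/2$. There $X_j\circ\gamma_i$ is within $C\eps_jt_j$ of an affine function with velocity $w_{i,j}$, and $|w_{i,j}|\le1+C\eps_j$. Put $g_j=|w_{1,j}-w_{2,j}|$.

Both paths minimize the distance from $x$, so $d(\gamma_1(s_1-t_1/2),\gamma_2(s_1+t_1/2))\ge t_1$. This implies $|w_{1,1}+w_{2,1}|\ge2-C\eta$, and hence $g_1\le C\sqrt\eta$.

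On the intersection of their domains, $X_j$ and $X_{j+1}$ agree up to a plane isometry and an error $C(\eps_j+\eps_{j+1})t_j$. Indeed, the intersection contains three points whose images under $X_j$ form an equilateral triangle of size $ct_j$, and we can use Lemma \ref{L:Flat}(i) and the linear system \eqref{E:Tri}. Consequently
\[
f(s_{j+1})\le f(s_j)+(g_j+C\eps_j)(s_{j+1}-s_j),\qquad g_{j+1}\le g_j+C(\eps_j+\eps_{j+1}).
\]
By induction $f(s_j)\le C\sqrt\eta\,s_j$, which for small $\eta$ also maintains the condition $f(s_j)\le t_j/2$. This contradicts \eqref{E:Far} once $s_j\in[\ell/2,\ell]$, and the claim follows.

We have $d(\gamma_1(s),\gamma_2(s'))\ge\max\{|s-s'|,\,f(s)-|s-s'|\}$. So the claim and \eqref{E:Far} give
\begin{equation}\label{E:Sep}
d(\gamma_1(s),\gamma_2(s'))\ge c\eta(s+s')\qquad\text{for all }s,s'.
\end{equation}

\emph{Step 4: the triangles.} By Step 2 and \eqref{E:Sep}, the paths $\gamma_e$ embed the edge graph into $\Gamma$. The boundary of each triangle of $P$ is mapped to a nearby Jordan curve with the same winding number about the barycenter. This curve bounds a disc of diameter at most $Ct$. By the Schoenflies theorem, the map extends to an orientation preserving homeomorphism of the triangle onto that disc.

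The resulting map of $\Gamma$ to itself moves points by at most $Ct$, so it has degree one for small $t$. Hence the discs cover $\Gamma$ and have disjoint interiors, and they form a geodesic triangulation. The side lengths differ from those in $P$ at most by the factor $1+\eta$, which gives (M2). Condition (M3) follows from \eqref{E:Sep}, since $\eta$ is fixed.
\end{proof}

These meshes have $O(h^{-2})$ triangles. On them, the error in Theorem \ref{T:Main} is at most a constant divided by the number of unknowns.

\section{The case $\mathbf c=0$}\label{S:Zero}

Let $\mathbf c=0$ and $a<0<b$. As in \cite{HV12}, we add the constraint of mean value zero to $U_{ad}$ and $U_{ad}^h$, and we normalize $z$ to have mean value zero. The operators $S$ and $S_h$ first subtract the mean of their argument and then return the solution with mean value zero. The optimal control is $u=\Pab(-p/\alpha+m)$ for some $m\in\R$.

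\begin{Theorem}\label{T:Zero}
Let $\mathbf c=0$, let $\Gamma$ and the meshes be as in Theorem \ref{T:Main}, and let $z\in L^2(\Gamma)$ and $z_h=Q_hz$. Then for sufficiently small $h$,
\[
\|u_h^l-u\|_{L^2(\Gamma)}+\|y_h^l-y\|_{L^2(\Gamma)}+\|p_h^l-p\|_{L^2(\Gamma)}\le Ch^2,
\]
where $C$ depends on $\Gamma$, $C_0$, $\alpha$, $a$, $b$ and $z$.
\end{Theorem}

\begin{proof}
We first check Lemma \ref{L:State}. The Poincar\'e inequality on $\Gamma$ and \eqref{E:C0} give a uniform Poincar\'e inequality on $V_h$. By \eqref{E:C2} and \eqref{E:Int},
\begin{equation}\label{E:Mean}
|\langle I_hSf,1\rangle_h|\le Ch^2\|f\|.
\end{equation}
This is \eqref{E:Dual} for constant $\chi$, where $w_h=0$. If $\chi$ has mean value zero, so has $g$. The energy argument then bounds $\nabla(w_h-w_I)$, and \eqref{E:Mean} bounds the mean of $w_h-w_I$. So \eqref{E:Energy} holds, and \eqref{E:Dual} follows as before for $f$ with mean value zero. For constant $f$ it follows from $\langle w_h,1\rangle_h=0$ and \eqref{E:C2}. Thus Lemma \ref{L:State} remains valid.

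The function $u$ is continuous and has mean value zero, so it vanishes somewhere. Hence $a/2<-p/\alpha+m<b/2$ on a nonempty open set $O$. The same bounds hold for $-p_I/\alpha+m$ on each $\bar T$ with $T\subset O$, and these triangles have total area at least $c$. The continuous nondecreasing function
\[
\Phi(s)=\int_{\Gamma^h}\Pab\Big(-\frac1\alpha p_I+m+s\Big)
\]
therefore has slope at least $c$ for $|s|\le\frac12\min(-a,b)$. By \eqref{E:One}, \eqref{E:C2} and \eqref{E:Int}, $|\Phi(0)|\le Ch^2$. So $\Phi$ has a zero $s_h$ with $|s_h|\le Ch^2$.

Now $\tilde u=\Pab(-p_I/\alpha+m+s_h)$ is the projection of $-p_I/\alpha$ onto $U_{ad}^h$, and $\|\tilde u\circ\tau-u\|\le Ch^2$. With this $\tilde u$, the proof of Theorem \ref{T:Main} gives \eqref{E:Basic} and the bounds for the state and the adjoint state.

Finally, write $u_h=\Pab(-p_h/\alpha+m_h)$. Since $u_h$ has mean value zero,
\[
|\Phi(m_h-m)|\le C\|p_h-p_I\|_h\le Ch^2.
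\]
Hence $|m_h-m|\le Ch^2$, and the bound for the control follows.
\end{proof}

\section{Examples}\label{S:Ex}

The two examples show that neither (H2) nor (M1) can simply be dropped. In both, $\mathbf c=1$.

\begin{Example}[Saddle vertex]
Let $\Gamma$ be a polyhedron with a vertex of total angle $\Theta>2\pi$, so that (H2) fails. Put $\kappa=2\pi/\Theta<1$, and let $a<0<b$. In polar coordinates at this vertex, let $u$ be a small multiple of $r^\kappa\cos(\kappa\vartheta)$ times a smooth radial cutoff function that equals $1$ near the vertex. Then $u\in H_\Delta$ and $a<u<b$. By \eqref{E:Opt}, $u$ is the optimal control for
\[
z=Su+\alpha(-\Delta_\Gamma u+u).
\]
Triangulate the faces and refine congruently. Then $\Gamma^h=\Gamma$, and the lift is the identity.

On a triangle at the vertex, $u$ is homogeneous of degree $\kappa$ and not affine. If $u_h$ is affine on this triangle, scaling gives $\|u_h-u\|\ge ch^{1+\kappa}$. Otherwise $u_h$ is a truncated affine function that reaches $a$ or $b$ there, and $\|u_h-u\|\ge ch$. In either case the order is less than two.

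For closed oriented polyhedra, the conclusion of Theorem \ref{T:Main} thus holds for all data and all regular meshes if and only if no total angle exceeds $2\pi$.
\end{Example}

\begin{Example}[Tetrahedron]
Let $\Gamma$ be the boundary of the regular tetrahedron with unit edges, and unfold it onto the plane triangular lattice. For $n\ge2$, consider the triangular lattice through the same points that is rotated by $30^\circ$ and has spacing $h=1/(\sqrt3\,n)$. It induces a geodesic triangulation of $\Gamma$ by $12n^2$ equilateral triangles. Each edge of the tetrahedron bisects $n$ mesh edges at a right angle. For $\ell_e=d_e$, Theorem \ref{T:Main} gives order two.

Now use chords instead. The bisected edges shrink to $h/\sqrt3$. So $12n$ triangles have area $\frac{\sqrt{11}}{12}h^2$ instead of $\frac{\sqrt3}4h^2$, and
\[
|\Gamma|-|\Gamma^h|=\big(3-\sqrt{11/3}\big)h.
\]
Take $z=1$, $z_h=Q_hz$, $\alpha=1$, $a=0$ and $b=1$, so that $u=\frac12$. If $u_h$ reaches a bound, then $\|u_h-\frac12\|_h\ge ch$ as in the first example. Otherwise $u_h=-p_h$, and testing the discrete state and adjoint equations with $1$ gives
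\[
2\int_{\Gamma^h}\Big(u_h-\frac12\Big)=|\Gamma|-|\Gamma^h|.
\]
Again $\|u_h-\frac12\|_h\ge ch$. With geodesic lengths and the same definition of $z_h$, this error is $O(h^2)$ by \eqref{E:Basic}.
\end{Example}

\end{document}
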